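# Mixed Isoperimetry with a Hellinger Term and Faster Regularized Dikin Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Chen proved an isoperimetric inequality for truncated logconcave distributions in the maximum of the Euclidean and Hilbert metrics. The first metric adds up contributions from all directions but ignores the boundary. The second blows up at the boundary but registers only the most affected constraints. We ask how fast a metric can blow up at each constraint if it adds up the contributions of all of them. The answer is the Hellinger distance between slack vectors.

First, for strongly logconcave distributions in $\mathbb R^n$, this distance can be added to the mixed metric at the price of a factor $\sqrt{\log n}$, whatever the number of constraints. This factor is optimal, and any power of the slacks below the square root costs a polynomial factor. Second, for every logconcave distribution, the covariance of the slacks determines the Hellinger isoperimetry of sets of non-negligible mass, up to logarithms. This is an analogue of the KLS theorem in Fisher–Rao geometry. Third, a Dikin walk with a Hellinger regularizer mixes in $\widetilde O(m\rho+\kappa n)$ steps from a warm start. Here $m$ counts the constraints, $\kappa$ is the condition number, and $\rho\ge1$ bounds the covariance of the normalized slacks.

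## 1. Introduction

Mixing time bounds for Dikin walks usually compare the local metric with the cross-ratio distance. The local metric is a sum over constraints, while the cross-ratio distance behaves like a maximum. For the logarithmic barrier, the comparison therefore loses a factor $m$. Jiang and Chen [JC25] observed that a Euclidean regularizer need not pass through this comparison, because Euclidean and cross-ratio isoperimetry hold jointly. Their bound $\widetilde O((m+\kappa)n)$ still pays for every constraint.

We ask whether their mixed metric has room for a term that is both singular at the boundary and summed over the constraints. If the slacks were independent, tensorization would supply such a term, even the full barrier metric. We show that bounded correlations can replace independence for singularities up to $1/\text{slack}$, and for no higher power.

### 1.1 Problem Setup and Notations

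Let $K\subseteq\mathbb R^n$ be open and convex, and let $\Pi$ have density $\pi\propto\mathbf 1_Ke^{-f}$ with $f:K\to\mathbb R$ convex. Its mean is $\bar x$, its covariance is $\Sigma$, and $\eta=\|\Sigma\|$. If $\alpha I\preceq\nabla^2f\preceq\beta I$, we set $\kappa=\beta/\alpha$, and then $\beta\eta\le\kappa$. Unlabelled norms are Euclidean or spectral, and $c,C$ denote positive universal constants.

The *slacks* $s_i(x)=a_i^\top x-b_i$, $i\in[m]$, are non-constant affine functions that are positive on $K$. Write $\bar s_i=s_i(\bar x)$ and
$$
H(x)=\sum_i\frac{a_ia_i^\top}{s_i(x)^2},\qquad F(x)=\sum_i\frac{a_ia_i^\top}{s_i(x)},\qquad D(x,y)^2=\sum_i\Big(\sqrt{s_i(x)}-\sqrt{s_i(y)}\Big)^2 .
$$
We call $D$ the *Hellinger distance*. The $F$-length of the segment $[x,y]$ is at least $2D(x,y)$. Rescaling the rows puts arbitrary positive weights in $F$ and $D$.

For $x\in K$, let $|v|_x=1/t_++1/t_-$, where $t_\pm=\sup\{t:x\pm tv\in K\}$. The Hilbert distance $d^{\mathcal H}_K(x,y)$ is the length of $[x,y]$ in this seminorm. It equals $\log(1+d_K(x,y))$, where $d_K$ is the cross-ratio distance. Positivity of the slacks gives
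$$
|a_i^\top v|\le s_i(x)\,|v|_x,\qquad |\log s_i(x)-\log s_i(y)|\le d^{\mathcal H}_K(x,y). \tag{1}
$$
Partitions are Borel, and the distance between two sets is the infimum over pairs of points.

### 1.2 A Hellinger-Regularized Dikin Walk

For sampling we take $K=\{x:Ax>b\}$ and $0\preceq\nabla^2f\preceq\beta I$. Scale the rows so that $1\le\bar s_i\le2$, and fix $\rho\in[1,4m]$ with $\|A\Sigma A^\top\|\le\rho$. The choice $\rho=4m$ is always valid, by Fact 2(iii) below. Set
$$
k=\sqrt{m\rho},\qquad k_0=\min\{k,n\},\qquad \tau=\sqrt{\rho/m},
$$
$$
G(x)=\frac{k_0}{n}\Big(H(x)+\frac{F(x)}{\tau}\Big)+\beta I. \tag{2}
$$
We run Algorithm 1 of [JC25] with this metric. With probability $1/2$ the chain stays at $x$. Otherwise it draws $z$ from the density $p_x$ of $\mathcal N(x,P(x)^{-1})$, where $P=nG/r^2$, and accepts with probability
$$
\min\Big\{1,\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)}\Big\}.
$$
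Proposals outside $K$ are rejected. We write $\mathcal T_x$ for the kernel before lazification.

### 1.3 Main Contributions

First, we prove isoperimetric inequalities in the maximum of the Euclidean, Hilbert and Hellinger metrics (Theorems 1 and 2). No symmetry or monotonicity of $\Pi$ is assumed, and the constants do not depend on $m$.

The new term can be polynomially larger than the other two at typical points. Take $n$ independent standard exponentials with $s_i=x_i$, and double the roughly $n^{2/3}$ coordinates that lie in $[n^{-1/3},2n^{-1/3}]$. This move has Euclidean and Hilbert length $O(1)$, but Hellinger length of order $n^{1/6}$.

Second, we show that the normalization of the new term is optimal for every distribution up to logarithms, that a logarithm is necessary, and that the square root is the critical power (Theorem 3).

Third, we show that the walk (2) mixes in $\widetilde O(k\min\{k,n\}+\beta\eta n)$ steps (Theorem 4). When $m=O(n)$ and $\rho=O(1)$, this is $\widetilde O(\kappa n)$, which matches the bound for unconstrained Random Walk Metropolis [ALPW24].

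### 1.4 Paper Organization

Section 2 discusses earlier work, and Section 3 states the results and main lemmas. Section 4 proves the isoperimetric lemmas, and Section 5 deduces the theorems. Section 6 lists open questions. The transition overlap is bounded in the appendix.

## 2. Related Works

### 2.1 Isoperimetry

Cross-ratio isoperimetry is due to Lovász [Lov99] and Lovász and Vempala [LV07]. The closest results to ours are Lemmas 3 and 4 of [JC25]. We keep their strategy of treating strongly logconcave measures first and then applying Gaussian localization. The Kannan–Lovász–Simonovits (KLS) conjecture has since been proved [BKL26, BK26], which makes their Lemma 4 dimension-free. By the example in Section 1.3, deducing Hellinger isoperimetry from it by comparing metrics still loses a power of $n$.

Klartag [Kla13] and Kolesnikov and Milman [KM16] obtained weighted Poincaré inequalities on the orthant, with weights such as $x_i$ and $x_i^2$. Their curvature arguments need an additional hypothesis, such as a coordinatewise increasing potential or convexity after a power change of variables. The law of a slack vector need not satisfy either. We know of no earlier polylogarithmic Hellinger bound for general logconcave measures.

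Two of our tools are borrowed. Combining Bochner's formula with a Neumann problem is the classical $L^2$ method, used for convex bodies in [Kla09]. Decomposing a measure by an exponential family comes from the log-Laplace proximal sampler [GLL+23, GST26].

### 2.2 Sampling on Polytopes

The table lists iteration bounds from a warm start, without logarithmic factors.

| Sampler | Target | Iterations |
|---|---|---|
| Soft-threshold Dikin walk [MV23, JC25] | condition number $\kappa$ | $(m+\kappa)n$ |
| Regularized Lewis walk [JC25] | condition number $\kappa$ | $n^{5/2}+\kappa n$ |
| Weighted Dikin walks [CK26] | uniform | $n^2$ |
| Barrier proximal sampler [GSTY26] | uniform | $m$ |
| Walk (2), with $k=\sqrt{m\rho}$ | condition number $\kappa$ | $k\min\{k,n\}+\kappa n$ |

Theorem 4 improves on the Dikin walk bounds above when $m\rho\ll n^2$ and the constraint term dominates. For uniform targets it does not improve on [GSTY26], which uses a different kind of chain and needs no warm start.

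## 3. Main Results

### 3.1 Strongly Logconcave Distributions

**Theorem 1.** *Suppose that $f$ is $\alpha$-strongly convex. Put $\rho_\alpha=\|F(\bar x)\|/\alpha$ and*
$$
\mathfrak d(x,y)=\max\Big\{d_K^{\mathcal H}(x,y),\ \sqrt\alpha\,\|x-y\|,\ \frac{D(x,y)}{\sqrt{\rho_\alpha\log(en)}}\Big\}.
$$
*Then every partition $K=S_1\sqcup S_2\sqcup S_3$ satisfies*
$$
\Pi(S_3)\ge c\,\min\{1,\mathfrak d(S_1,S_2)\}\,\Pi(S_1)\Pi(S_1^c).
$$

Although $F$ is typically unbounded, only its value at the mean enters the normalization.

### 3.2 Extension to Weakly Logconcave Distributions

Define the affine invariant
$$
\rho_\Pi=\|\Sigma^{1/2}F(\bar x)\Sigma^{1/2}\|=\big\|\operatorname{Cov}\big((s_i/\sqrt{\bar s_i})_{i\in[m]}\big)\big\|.
$$

**Theorem 2.** *Let $\Pi$ be logconcave, $\epsilon\in(0,1)$, $L=\log(en/\epsilon)$, and*
$$
\mathfrak d(x,y)=\max\Big\{d_K^{\mathcal H}(x,y),\ \|x-y\|_{\Sigma^{-1}},\ \frac{D(x,y)}{\sqrt{\rho_\Pi L^3}}\Big\}.
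$$
*Then every partition $K=S_1\sqcup S_2\sqcup S_3$ satisfies*
$$
\Pi(S_3)\ge c\,\min\{1,\mathfrak d(S_1,S_2)\}\,\big(\Pi(S_1)\Pi(S_1^c)-\epsilon\big).
$$

Some allowance for tiny sets is necessary. For $\pi\propto e^x$ on $(0,T)$ and $s=x$, we have $\rho_\Pi\asymp1/T$ as $T\to\infty$. Yet the Hellinger boundary measure of $(0,1)$ is only a constant times its mass.

**Corollary 1.** *In the setting of Theorem 2, if $g$ is $1$-Lipschitz for $D$, then*
$$
\Pi\big(g>\operatorname{med}(g)+C\sqrt{\rho_\Pi L^5}\big)\le4\epsilon.
$$

Thus the coordinatewise square root of a positive logconcave vector $X$ concentrates at the scale predicted by the covariance of $(X_i/\sqrt{\mathbb EX_i})_i$. Its law need not be logconcave.

### 3.3 Optimality

For $0<\gamma\le1/2$, let $D_\gamma(x,y)=\|s(x)^\gamma-s(y)^\gamma\|/\gamma$, with powers taken coordinatewise. Let $D_0(x,y)=\|\log s(x)-\log s(y)\|$. Call a partition *balanced* if $\Pi(S_j\cup S_3)\ge1/4$ for $j=1,2$.

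**Theorem 3.**

*(a) For every logconcave $\Pi$ and every $d>0$, there is a balanced partition with $D(S_1,S_2)\ge d$ and $\Pi(S_3)\le4d/\sqrt{\rho_\Pi}$.*

*(b) For $n\ge4$ there is a $1$-strongly logconcave $\Pi$ on $\mathbb R^{n+1}$, with $n$ slacks satisfying $\bar s_i\asymp1$ and $\|F(\bar x)\|\le C$, that has the following property. For every $\gamma\in[0,1/2]$ and $d>0$, some balanced partition has $D_\gamma(S_1,S_2)\ge d$ and*
$$
\Pi(S_3)\le Cd\cdot\begin{cases}(\log n)^{-1/2},&\gamma=1/2,\\ n^{-(1-2\gamma)/4},&\gamma<1/2.\end{cases}
$$

### 3.4 Beyond Worst-Case Mixing

**Theorem 4.** *In the setting of Section 1.2, let $\mu_0\le M\Pi$, $\epsilon\in(0,1)$, and $L=\log(4mnM(1+\beta\eta)/\epsilon)$. With step size $r^2=cL^{-5}$, the walk started from $\mu_0$ satisfies $\|\mu_T-\Pi\|_{TV}\le\epsilon$ whenever*
$$
T\ge CL^{11}\big(k\min\{k,n\}+\beta\eta n\big).
$$

Since $k\le2m$, this is never worse than $\widetilde O((m+\beta\eta)n)$. The change of metric matters. Section 5.3 gives an instance where the walk (2) takes $\widetilde O(n)$ steps and the soft-threshold walk takes $\Omega(n^{3/2})$.

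### 3.5 Practical Matters

The metric (2) is a regularized weighted Gram matrix with explicit weights. A step therefore costs as much as a soft-threshold step and uses only values of $f$. Tuning requires the mean slacks within a factor of two, together with the bound $\rho$. Theorem 4 treats these and the warm start as inputs.

### 3.6 Main Lemmas and Proof Outline

Call a probability measure *regular* if its density is proportional to $e^{-f}$ on a compact convex body $Q$ with smooth boundary, where $f$ is smooth near $Q$ and $\nabla^2f\succeq I$. Our starting point is a dimension-free trace inequality.

**Lemma 1 (Trace inequality).** *Let $\mu$ be regular, and let $s$ be affine with mean $\bar s$. Let $w\ge0$ be bounded and upper semicontinuous, with $w=0$ on $[\bar s,\infty)$. For all $g\in C^1(Q)$,*
$$
\mathbb E_\mu[w(s)g^2]\le16e\Big(\int_{-\infty}^{\bar s}\frac{w(t)}{\bar s-t}\,dt\Big)\,\mathbb E_\mu\big[g^2+\|\nabla g\|^2\big].
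$$

We apply it to $g=a_i^\top\nabla\psi$ for each constraint, where $\psi$ solves a Neumann problem. Bochner's formula controls the Hilbert–Schmidt norm of $\nabla^2\psi$. Summing over the constraints therefore costs only an operator norm.

**Lemma 2 (Weighted Poincaré inequality).** *Let $f$ be $1$-strongly convex. Put $\rho_1=\|F(\bar x)\|$, $\delta_i=\|a_i\|^2/(n\bar s_i)$ and*
$$
J(x)=I+\frac1{\rho_1\log(en)}\sum_i\frac{a_ia_i^\top}{s_i(x)+\delta_i}.
$$
*Then $\operatorname{Var}_\Pi h\le C\,\mathbb E_\Pi\|\nabla h\|_{J^{-1}}^2$ for all bounded smooth $h$ on $K$.*

We have no curvature bound for $J$, so Buser's inequality is unavailable. The next lemma replaces it and adds the Hilbert metric at the same time.

**Lemma 3 (From Poincaré to mixed isoperimetry).** *Let $J=I+q\sum_ia_ia_i^\top/(s_i+\delta_i)$ with $q,\delta_i>0$, and let $\ell(x,y)$ be the $J$-length of $[x,y]$. Suppose that $\Pi$ is logconcave and $\operatorname{Var}_\Pi h\le B\,\mathbb E_\Pi\|\nabla h\|^2_{J^{-1}}$ for all bounded smooth $h$, where $B\ge1$. If $K=S_1\sqcup S_2\sqcup S_3$ and $\max\{\ell,d^{\mathcal H}_K\}\ge d$ on $S_1\times S_2$, with $0<d\le1$, then*
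$$
\Pi(S_3)\ge\frac d{26B}\,\Pi(S_1)\Pi(S_1^c).
$$

Finally, the step size of the walk is governed by a soft count of the nearly tight constraints,
$$
N(x)=\sum_i\frac{\tau}{\tau+s_i(x)}.
$$

**Lemma 4 (Transition overlap).** *There is a universal $c_0>0$ with the following property. Suppose that $r\le c_0$, that $r^2\min\{N,n\}\le c_0k_0$ at both $x$ and $y$, and that $\|y-x\|_{P(x)}\le c_0$. Then $\|\mathcal T_x-\mathcal T_y\|_{TV}\le0.92$.*

## 4. Combining Euclidean, Hilbert & Hellinger Isoperimetries

We use three known facts.

**Fact 1 (Localization [LS93], in the form of [FG04]).** Let $\nu$ be a logconcave probability measure on a compact convex set $Q$, and let $g_1,g_2$ be bounded and upper semicontinuous on $Q$. There is a probability measure $\nu'$ with $\int g_j\,d\nu'\ge\int g_j\,d\nu$ for $j=1,2$, which is either a point mass in $Q$ or has a log-affine density on a segment in $Q$.

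**Fact 2 ([Fra97, LV07, BMP63]).** Let $p$ be a logconcave density on $\mathbb R$ with distribution function $\Phi$, mean $\bar t$ and variance $\sigma^2$.

- (i) $\sup p\le e\,p(\bar t)$ and $\sup p\le1/\sigma$.
- (ii) If $p$ is supported on $[a,b]$, then $p(t)\ge\big(\frac1{t-a}+\frac1{b-t}\big)\Phi(t)(1-\Phi(t))$.
- (iii) If $p$ is supported on $[0,\infty)$, its $j$-th moment is at most $j!\,\bar t^{\,j}$.

**Fact 3 (Reilly's formula and the Bakry–Émery criterion; see [EL24, KM16]).** Let $\mu$ be regular. For smooth $h$ with mean zero, the equation $-\Delta\psi+\nabla f^\top\nabla\psi=h$ has a smooth solution with Neumann boundary condition, and
$$
\mathbb E\big[\|\nabla\psi\|^2+\|\nabla^2\psi\|_{HS}^2\big]\le\mathbb Eh^2 .
$$
Moreover, $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$ for all $g\in C^1(Q)$.

### 4.1 The Trace Inequality

*Proof of Lemma 1.* Let $B$ be the claimed constant, and suppose the inequality fails. Apply Fact 1 to $\nu\propto e^{\|x\|^2/2}\mu$ and
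$$
g_1=\big(w(s)g^2-B(g^2+\|\nabla g\|^2)\big)e^{-\|x\|^2/2},\qquad g_2=(s-\bar s)e^{-\|x\|^2/2}.
$$
The probability measure $\mu'\propto e^{-\|x\|^2/2}\nu'$ violates the inequality with the same $B$, and $\mathbb E_{\mu'}s\ge\bar s$. If $s$ were constant on its support, then $w(s)$ would vanish there, which is impossible.

So $\mu'$ lives on a segment. Parametrize it by arclength $t$ so that $s$ has slope $\lambda>0$. Its density $p$ satisfies $(\log p)''=-1$. Let $\bar t$ be its mean, fix $t<\bar t$ in the segment, and put $\Delta=\bar t-t$ and $U(u)=u(\Delta-u)/2$. By Fact 2(i), for $0\le u\le\Delta$,
$$
p(t+u)=p(t)^{1-u/\Delta}\,p(\bar t)^{u/\Delta}\,e^{U(u)}\ge e^{-1}p(t)e^{U(u)}.
$$
Also $\int_0^\Delta e^{-U}\le2\int_0^\infty e^{-u\Delta/4}du=8/\Delta$. Hence, by Cauchy–Schwarz, for every $v\in[0,\Delta]$,
$$
g(t)^2\le2g(t+v)^2+\frac{16}\Delta\int_0^\Delta g'(t+u)^2e^{U(u)}du .
$$
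Average over $v$, multiply by $p(t)$, and use $U\ge0$. This gives
$$
p(t)g(t)^2\le\frac{16e}\Delta\,\mathbb E_{\mu'}[g^2+g'^2].
$$
Wherever $w(s(t))>0$, we have $\Delta\ge(\bar s-s(t))/\lambda>0$. Multiplying by $w(s(t))$ and integrating with $dt=ds/\lambda$ shows that $\mu'$ satisfies the inequality, a contradiction. ∎

### 4.2 Summing over the Constraints

*Proof of Lemma 2.* Assume first that the measure is regular, with the slacks positive on $Q$. We claim that, for each $i$ and each $g\in C^1(Q)$,
$$
\mathbb E\frac{g^2}{s_i+\delta_i}\le\frac{C\log(en)}{\bar s_i}\,\mathbb E\big[g^2+\|\nabla g\|^2\big]. \tag{3}
$$
Drop the index. By homogeneity take $\|a\|=1$, so that $\delta=1/(n\bar s)$. Put $t_0=\min\{\bar s/2,1/\bar s\}$ and split the expectation into three ranges.

- **The range $s\le t_0$.** Apply Lemma 1 with $w(t)=\mathbf 1_{[0,t_0]}(t)/(t+\delta)$. The integral in that lemma is at most $2\log(1+n)/\bar s$.
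- **The range $s>\bar s/2$.** The weight is at most $2/\bar s$.
- **The range $t_0<s\le\bar s/2$.** If it is nonempty, then $t_0=1/\bar s$, so the weight is at most $\bar s\le4(s-\bar s)^2/\bar s$.

For the last range, the log-Sobolev inequality makes $s-\bar s$ subgaussian with variance proxy $1$, so $\mathbb Ee^{(s-\bar s)^2/4}\le\sqrt2$. The variational formula for entropy then gives
$$
\tfrac14\mathbb E[(s-\bar s)^2g^2]\le\operatorname{Ent}(g^2)+\log\sqrt2\;\mathbb Eg^2\le2\,\mathbb E[g^2+\|\nabla g\|^2].
$$
This proves (3).

Let $h$ have mean zero, take $\psi$ from Fact 3, and set $u=\nabla\psi$. Apply (3) to $g=a_i^\top u$, whose gradient is $\nabla^2\psi\,a_i$. Summing over $i$,
$$
\mathbb E\sum_i\frac{(a_i^\top u)^2}{s_i+\delta_i}\le C\log(en)\,\mathbb E\Big[u^\top F(\bar x)u+\operatorname{Tr}\big(\nabla^2\psi\,F(\bar x)\nabla^2\psi\big)\Big]\le C\rho_1\log(en)\,\mathbb Eh^2 .
$$
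Thus $\mathbb E\|u\|_J^2\le C\,\mathbb Eh^2$. Integration by parts gives
$$
\mathbb Eh^2=\mathbb E[\nabla h^\top u]\le\big(\mathbb E\|\nabla h\|^2_{J^{-1}}\big)^{1/2}\big(C\,\mathbb Eh^2\big)^{1/2},
$$
which is the lemma for regular measures.

In general, exhaust $K$ by smooth compact convex bodies $Q_j$. Mollify $f$ so that it changes by at most $1/j$ on $Q_j$. This preserves strong convexity. The density of the resulting regular measure relative to $\Pi$ tends to $1$ uniformly on $Q_j$. The means converge, so the associated matrices satisfy $(1-o(1))J\preceq J_j\preceq(1+o(1))J$ uniformly. The inequality passes to the limit. ∎

### 4.3 From Poincaré to Mixed Isoperimetry

*Proof of Lemma 3.*

**Step 1: an observation with Fisher information $J$.** Put $\sigma_i=s_i+\delta_i$ and
$$
\phi(x)=\tfrac12\|x\|^2+q\sum_i\sigma_i(x)\log\sigma_i(x),
$$
so that $\nabla^2\phi=J$. A suitably scaled totally skewed $1$-stable variable $\Lambda$ satisfies $\mathbb Ee^{-\sigma\Lambda}=e^{q\sigma\log\sigma}$ for all $\sigma>0$ [ST94, Proposition 1.2.12]. Take independent copies $\Lambda_i$ and an independent standard Gaussian vector $Z$. For $x\in K$,
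$$
e^{\phi(x)}=\mathbb E\exp\Big(Z^\top x-\sum_i\sigma_i(x)\Lambda_i\Big)=\int e^{\theta^\top x}\,\nu_0(d\theta)
$$
for some positive measure $\nu_0$.

Draw $X\sim\Pi$. Given $X=x$, draw $\theta$ from $e^{\theta^\top x-\phi(x)}\nu_0(d\theta)$. Then $\operatorname{Cov}(\theta\mid X=x)=J(x)$, and the law of $X$ given $\theta$ is $\Pi_\theta\propto e^{\theta^\top x-\phi(x)}\Pi$.

**Step 2: conservation of variance.** This is a form of [Kla23, Lemma 3.1] and of its extension to exponential families [GST26]. We include a proof.

Let $h_0=\mathbf 1_{S_1}$, $g(\theta)=\Pi_\theta(S_1)$ and $h(x)=\mathbb E[g\mid X=x]$. The function $h$ is bounded and smooth, with $v^\top\nabla h(x)=\operatorname{Cov}(g,v^\top\theta\mid X=x)$. By Cauchy–Schwarz, $\|\nabla h(x)\|_{J^{-1}}^2\le\operatorname{Var}(g\mid X=x)$. Therefore
$$
\begin{aligned}
\Pi(S_1)\Pi(S_1^c)&\le2\mathbb E(h_0-h)^2+2\operatorname{Var}h\\
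&\le2B\big[\mathbb E(h_0-h)^2+\mathbb E(h-g)^2\big]\\
&=2B\,\mathbb E(h_0-g)^2=2B\,\mathbb E[g(1-g)].
\end{aligned}\tag{4}
$$

**Step 3: isoperimetry of $\Pi_\theta$.** We claim that
$$
\min\{\Pi_\theta(S_1),\Pi_\theta(S_2)\}\le\frac{12}d\,\Pi_\theta(S_3). \tag{5}
$$
The argument resembles the one for self-concordant potentials in [GLL+23], with the Hilbert metric standing in for self-concordance.

By inner regularity we may assume that $S_1$ and $S_2$ are compact. Let $Q\subset K$ be a compact convex set containing both. If (5) fails, apply Fact 1 to $\nu\propto\mathbf 1_Q\Pi$ and
$$
g_j=\Big(\mathbf 1_{S_j}-\frac{12}d\mathbf 1_{Q\setminus(S_1\cup S_2)}\Big)e^{\theta^\top x-\phi(x)}.
$$
A point mass cannot make both integrals positive. Hence (5) fails for a probability measure $\mu'$ on a segment with unit direction $v$, whose density $p=e^{-W}$ satisfies $W''=\|v\|_J^2$.

Let $\Phi$ be its distribution function. At each interior point $t$ of the segment, we show that
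$$
p(t)\ge\tfrac15\max\{\|v\|_{J(t)},|v|_t\}\,\Phi(t)(1-\Phi(t)). \tag{6}
$$
Put $\omega=\|v\|_{J(t)}$. If $\omega\le|v|_t$, then (6) follows from Fact 2(ii).

Otherwise, orient the segment so that $W'(t)\ge0$. By (1), every $\sigma_i$ at most doubles on $[t,t+1/\omega]$, so $W''\ge\omega^2/2$ on the part of the segment in this interval. Convexity then gives $W(t+u)-W(t)\ge\omega u/4$ for all $u\ge1/\omega$ with $t+u$ in the segment. Thus $1-\Phi(t)\le5p(t)/\omega$, which proves (6).

Call an interval $(x,y)$ of the segment a *gap* if it avoids $S_1\cup S_2$ and has one endpoint in each of these sets. Integrating (6) over a gap gives
$$
\mu'((x,y))\ge\frac d5\,\Phi(x)(1-\Phi(y)).
$$
Gaps are disjoint, and a gap separates any point of $S_1$ from any point of $S_2$. Summing over gaps gives $\mu'(S_1)\mu'(S_2)\le5\mu'(S_3)/d$. If, say, $\mu'(S_1)\le\mu'(S_2)$, then
$$
\tfrac12\mu'(S_1)\le\mu'(S_1)\big(\mu'(S_2)+\mu'(S_3)\big)\le\frac6d\,\mu'(S_3).
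$$
So $\mu'$ satisfies (5), a contradiction.

Finally, (5) implies $g(1-g)\le13\,\Pi_\theta(S_3)/d$. Take expectations and use (4). ∎

## 5. Proofs of Main Results

### 5.1 Strongly Logconcave Distributions

*Proof of Theorem 1.* Rescale space so that $\alpha=1$, and take $J$ from Lemma 2. We have
$$
\frac1{s_i}\le\frac1{s_i+\delta_i}+\frac{\delta_i}{s_i^2},\qquad\sum_i\delta_i=\frac{\operatorname{Tr}F(\bar x)}n\le\rho_1 .
$$
By (1), the Hilbert metric absorbs the error from the offsets $\delta_i$:
$$
\|v\|_{F(x)}^2\le\rho_1\log(en)\,\|v\|_{J(x)}^2+\rho_1|v|_x^2 .
$$
Integrating along $[x,y]$ gives $2D\le\sqrt{\rho_1\log(en)}\,(\ell+d_K^{\mathcal H})$. Also $\|x-y\|\le\ell$. Hence $\mathfrak d\le\max\{\ell,d_K^{\mathcal H}\}$, and Lemmas 2 and 3 finish the proof. ∎

### 5.2 Extension to Weakly Logconcave Distributions

We use the KLS theorem [BKL26, BK26]: every isotropic logconcave measure satisfies $\operatorname{Var}h\le B\,\mathbb E\|\nabla h\|^2$ with a universal $B\ge1$. Using the bound of [Kla23] instead would only add logarithmic factors.

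*Proof of Theorem 2.* By affine invariance, assume $\Sigma=I$. Let $Y=X+Z$, with $X\sim\Pi$ and $Z$ an independent standard Gaussian vector. The conditional law $\Pi_y\propto e^{y^\top x-\|x\|^2/2}\Pi$ is $1$-strongly logconcave. The proof of (4), with $\phi=\|x\|^2/2$, gives
$$
\Pi(S_1)\Pi(S_1^c)\le2B\,\mathbb E\big[\Pi_Y(S_1)\Pi_Y(S_1^c)\big]. \tag{7}
$$
Let $\bar x_y$ be the mean of $\Pi_y$. To apply Theorem 1 to $\Pi_Y$, we need to bound $\|F(\bar x_Y)\|$.

All the measures $\Pi_y$ have covariance at most $I$, so $\mathrm{KL}(\Pi_{y'}\|\Pi_y)\le\|y-y'\|^2/2$. By Fact 2(iii), $\mathbb E_{\Pi_y}\exp\big(s_i/(2s_i(\bar x_y))\big)\le2$. The variational formula for entropy yields
$$
s_i(\bar x_{y'})\le\big(2+\|y-y'\|^2\big)\,s_i(\bar x_y). \tag{8}
$$

The variable $s_i(\bar x_Y)$ has mean $\bar s_i$ and second moment at most $2\bar s_i^2$. By the Paley–Zygmund inequality, $Y$ lies in $E_i=\{y:s_i(\bar x_y)\ge\bar s_i/2\}$ with probability at least $1/8$. The law of $Y$ has Poincaré constant at most $B+1$, so exponential concentration gives
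$$
\mathbb P(\operatorname{dist}(Y,E_i)\ge t)\le Ce^{-ct}.
$$
By (8), the ratio $R_i=\bar s_i/s_i(\bar x_Y)$ is at most $4+2\operatorname{dist}(Y,E_i)^2$. Hence $\mathbb E(R_i-C_1L^2)_+\le\epsilon/n$ for a large universal $C_1$.

Since $F(\bar x_Y)=\sum_iR_i\,a_ia_i^\top/\bar s_i$, we have
$$
\|F(\bar x_Y)\|\le C_1L^2\rho_\Pi+\sum_i(R_i-C_1L^2)_+\frac{\|a_i\|^2}{\bar s_i}.
$$
The last sum has expectation at most $(\epsilon/n)\operatorname{Tr}F(\bar x)\le\epsilon\rho_\Pi$. By Markov's inequality, $\|F(\bar x_Y)\|\le CL^2\rho_\Pi$ outside an event of probability $\epsilon/(2B)$. Off this event, Theorem 1 gives
$$
\Pi_Y(S_3)\ge c\min\{1,\mathfrak d(S_1,S_2)\}\,\Pi_Y(S_1)\Pi_Y(S_1^c).
$$
Take expectations and use (7). ∎

*Proof of Corollary 1.* Put $\Delta=\sqrt{\rho_\Pi L^3}$ and $u(t)=\Pi(g>t)$. For $t\ge\operatorname{med}(g)$, apply Theorem 2 with $S_1=\{g>t+\Delta\}$ and $S_2=\{g\le t\}$. As long as $u(t+\Delta)\ge4\epsilon$, it gives $u(t)\ge(1+c/4)\,u(t+\Delta)$. Iterate $CL$ times. ∎

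### 5.3 Optimality

*Proof of Theorem 3.* Both parts use one construction. Suppose that functions $g$ and $w>0$ satisfy
$$
|g(x)-g(y)|\le D'(x,y)\,\big(w(x)+w(y)\big) \tag{9}
$$
for a distance $D'$. For any $t$, the sets $S_1=\{g<t-dw\}$ and $S_2=\{g>t+dw\}$ are at $D'$-distance at least $d$. The remaining set is $S_3=\{|g-t|\le dw\}$.

(a) Let $v$ be a top unit eigenvector of $\operatorname{Cov}((s_i/\sqrt{\bar s_i})_i)$. Put
$$
g=\sum_i\frac{v_is_i}{\sqrt{\bar s_i}},\qquad w^2=\sum_i\frac{v_i^2s_i}{\bar s_i}.
$$
Factoring $s_i(x)-s_i(y)$ as a difference of squares and applying Cauchy–Schwarz gives (9) for $D$. Since $\mathbb Ew^2=1$, the integral of $\Pi(S_3)$ over $t\in\mathbb R$ is at most $2d$. The variable $g$ is logconcave with variance $\rho_\Pi$. By Fact 2(i), its interquartile interval has length at least $\sqrt{\rho_\Pi}/2$. Some $t$ in this interval gives the required partition.

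(b) Let $\Pi$ be the standard Gaussian restricted to the cube $\{(y,z)\in(0,1)^n\times(0,1)\}$. In this example, set
$$
\tau=n^{-1/2},\qquad s_i=y_i+\tau(1+z).
$$
Then $\bar s_i\asymp1$ and $\|\sum_ia_ia_i^\top\|=2$, so $\|F(\bar x)\|\le C$. Define
$$
g=\sum_i\int_1^{s_i}u^{2\gamma-2}du,\qquad w^2=\sum_is_i^{2\gamma-2},\qquad \mathcal I=\int_\tau^1u^{2\gamma-2}du .
$$
Between two numbers $s$ and $s'$ we have $u^{2\gamma-2}\le u^{\gamma-1}(s^{\gamma-1}+s'^{\,\gamma-1})$. Cauchy–Schwarz therefore gives (9) for $D_\gamma$. Also $\tau^{2\gamma-1}/4\le\mathcal I\le\sqrt n$, and $\mathcal I=\frac12\log n$ when $\gamma=1/2$.

Put $V^2=\sum_i(y_i+2\tau)^{2\gamma-2}$, so that $V\le w\le2V$. The summands are independent and at most $\tau^{2\gamma-2}$, and $\mathbb EV^2\ge cn\mathcal I$. By Chebyshev's inequality,
$$
\Pi\big(V^2\le\tfrac12\mathbb EV^2\big)\le\frac{4\tau^{2\gamma-2}}{\mathbb EV^2}\le\frac C{\sqrt n}.
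$$
Since $V^2\ge n/4$ everywhere, it follows that
$$
\mathbb E(\tau V)^{-2}\le C/\mathcal I. \tag{10}
$$
Now $\partial_zg=\tau w^2\ge\tau V^2$, and $z$ is independent of $y$ with bounded density. Thus $\Pi(S_3\mid y)\le Cd/(\tau V)$, and (10) gives $\Pi(S_3)\le Cd/\sqrt{\mathcal I}$. Take $t$ to be a median of $g$. ∎

**The two walks on this example.** Describe the cube by its $2n+2$ facets together with the $n$ redundant inequalities $s_i>0$. Then $m=3n+2$, $\kappa=1$ and $\rho=O(1)$, so Theorem 4 gives $\widetilde O(n)$ steps.

For the soft-threshold metric $H+I$, take $\gamma=0$ above. Since $y_i\le s_i$,
$$
\|v\|_H^2\ge\sum_i\frac{v_i^2+(v_i+\tau v_z)^2}{s_i^2}\ge\tfrac12(\tau V)^2v_z^2 .
$$
By (10), a stationary step with $r\le1$ changes $z$ by $O(n^{-3/2})$ in mean square. Reversibility then gives $\mathbb E(z_T-z_0)^2\le CTn^{-3/2}$. From the $O(1)$-warm start $\Pi(\cdot\mid z<1/4)$, that walk needs $\Omega(n^{3/2})$ steps to put constant mass on $\{z>1/2\}$.

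### 5.4 Mixing of the Hellinger-Regularized Walk

*Proof of Theorem 4.* We use Theorem 2 and Corollary 1 with tolerance $\epsilon'=e^{-C_*L}$, where $C_*$ is a large constant fixed at the end. The other constants in this proof, and their reciprocals, depend at most polynomially on $C_*$. Note that $\rho_\Pi\le\rho$ and $m\tau=\rho/\tau=k$.

**Few constraints are nearly tight.** Let $p$ be the density of $s_i$, and let $u\le1/2$. By Fact 2(i) and logconcavity, $p\ge p(u)/e$ on $[u,\bar s_i]$. This interval has length at least $1/2$, so $p(u)\le2e$. Therefore
$$
\mathbb EN\le Cm\tau\log(em)\le CkL.
$$
The map $t\mapsto(1+t^2/\tau)^{-1/2}$ is $\tau^{-1/2}$-Lipschitz, so $\sqrt{\tau N}$ is $1$-Lipschitz for $D$. By Corollary 1, the set $\Omega=\{N\le CkL^5\}$ has mass at least $1-4\epsilon'$. With $r^2=cL^{-5}$, every point of $\Omega$ meets the condition on $N$ in Lemma 4.

**Comparison of metrics.** Let $x\in\Omega$ and $\mathfrak d(x,y)\le1$. By (1),
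$$
|s_i(y)-s_i(x)|\le2d_K^{\mathcal H}(x,y)\,s_i(x),\qquad\|y-x\|_{F(x)}^2\le(1+\sqrt e)^2D(x,y)^2\le8D(x,y)^2.
$$
We split the barrier between the Hilbert and Hellinger metrics using
$$
\frac1{s^2}\le\frac\tau{\tau+s}\cdot\frac1{s^2}+\frac1{\tau s}.
$$
This gives
$$
\|y-x\|^2_{H(x)+F(x)/\tau}\le4N(x)\,d_K^{\mathcal H}(x,y)^2+\frac{16}\tau D(x,y)^2\le CkL^5\,\mathfrak d(x,y)^2 .
$$
Also $\|y-x\|^2\le\eta\,\mathfrak d(x,y)^2$. Consequently,
$$
\|y-x\|_{P(x)}^2\le\Gamma\,\mathfrak d(x,y)^2,\qquad\Gamma=CL^{10}(kk_0+\beta\eta n). \tag{11}
$$

**Conductance.** Put $\zeta=\epsilon/(2M)$, and let $S\subseteq K$ satisfy $\zeta<\Pi(S)\le1/2$. Define
$$
S_1=\{x\in S\cap\Omega:\mathcal T_x(S^c)<0.04\},\qquad S_2=\{x\in S^c\cap\Omega:\mathcal T_x(S)<0.04\},
$$
and let $S_3$ be the rest of $K$. Lemma 4 and (11) give $\mathfrak d(S_1,S_2)\ge d:=\min\{1,c_0/\sqrt\Gamma\}$.

If $\Pi(S_1)\le\Pi(S)/2$, then $\Pi(S_3)\ge\Pi(S)/2$. Otherwise Theorem 2 gives $\Pi(S_3)\ge cd\,(\Pi(S)/4-\epsilon')$. By reversibility,
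$$
\int_S\mathcal T_x(S^c)\,d\Pi\ge0.02\,\big(\Pi(S_3)-4\epsilon'\big).
$$
We have $d\zeta\ge ce^{-2L}$. A large enough $C_*$ therefore makes the terms involving $\epsilon'$ negligible, and the flow is at least $cd\,\Pi(S)$.

The lazy chain thus has $\zeta$-conductance $\Phi_\zeta\ge c/\sqrt\Gamma$. The bound of [LS93],
$$
\|\mu_T-\Pi\|_{TV}\le M\zeta+Me^{-T\Phi_\zeta^2/2},
$$
completes the proof. ∎

## 6. Discussions

Theorem 1 has the optimal dependence on dimension. In Theorem 2 with constant $\epsilon$, the best possible replacement for $L^3$ lies between $\log n$ and $\log^3n$. It would also be useful to estimate the mean slacks and $\rho$ along an annealing path, at a cost comparable to the mixing time. Finally, our weights on the constraints are fixed. An inequality allowing position-dependent weights, such as Lewis weights, might remove the polynomial dependence on $m$ from Theorem 4.

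## Appendix A. Bounding the Transition Overlap

The Gaussian polynomial estimate below follows [SV16, Koo26]. The treatment of $f$ follows the close coupling argument of [ALPW24, JC25].

*Proof of Lemma 4.* At $x$, define
$$
q_i=\frac{k_0}{r^2}\Big(1+\frac{s_i}\tau\Big),\qquad u_i=\frac{\sqrt{q_i}}{s_i}P(x)^{-1/2}a_i,\qquad\chi=\sum_i\frac{\|u_i\|^2}{q_i}.
$$
Since $\sum_iu_iu_i^\top\preceq I$, we have $\|u_i\|\le1$ and $\sum_i\|u_i\|^2\le n$. Hence $\chi\le r^2\min\{N(x),n\}/k_0\le c_0$.

**Change of metric.** Write $z=x+P(x)^{-1/2}\xi$, and let
$$
v_i=\frac{s_i(z)}{s_i(x)}-1=\frac{u_i^\top\xi}{\sqrt{q_i}}.
$$
If $\|v\|$ is below a small constant, then $z\in K$ and
$$
P(x)^{-1/2}P(z)P(x)^{-1/2}=I+E,\qquad E=\sum_ie_iu_iu_i^\top .
$$
Here $1+e_i$ is a convex combination of $(1+v_i)^{-1}$ and $(1+v_i)^{-2}$, with coefficients depending only on $x$. Thus $e_i=-\lambda_iv_i+O(v_i^2)$ with $\lambda_i\in[1,2]$ independent of $\xi$. Moreover,
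$$
\|E\|_{HS}^2\le\sum_ie_i^2\sum_j(u_i^\top u_j)^2\le C\|v\|^2 .
$$

**Ratio of proposal densities.** Let $\xi$ be standard Gaussian, so that $\mathbb E\|v\|^2=\chi$. When $\|v\|$ is small,
$$
2\log\frac{p_z(x)}{p_x(z)}=\log\det(I+E)-\xi^\top E\xi=\Psi(\xi)+O\Big(\sum_iv_i^2\big(1+(u_i^\top\xi)^2\big)\Big),
$$
where $\Psi(\xi)=\sum_i\lambda_iv_i\big((u_i^\top\xi)^2-\|u_i\|^2\big)$. The sum in the error term has expectation at most $4\chi$.

The polynomial $\Psi$ is odd, and $\|\sum_it_iu_i\|^2\le\sum_it_i^2$ for all real $t_i$. The Gaussian Poincaré inequality therefore gives
$$
\mathbb E\Psi^2\le\mathbb E\|\nabla\Psi\|^2\le\sum_i\frac{\lambda_i^2}{q_i}\,\mathbb E\big(3(u_i^\top\xi)^2-\|u_i\|^2\big)^2\le C\chi .
$$
For small $c_0$, the set $Z_x=\{z\in K:p_z(x)\ge p_x(z)/2\}$ thus has $p_x$-probability at least $0.99$. Likewise, $Z_y$ has $p_y$-probability at least $0.99$.

**Overlap of proposals.** Take $z=y$ in the change of metric. Then $\|\xi\|\le c_0$ and $\|v\|^2\le\chi\|\xi\|^2$. The KL divergence between the two Gaussian proposals is at most $C(\|E\|_{HS}^2+\|\xi\|^2)$. By Pinsker's inequality, their total variation distance is at most $0.01$ for small $c_0$.

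**Overlap of transitions.** The conclusions so far are symmetric in $x$ and $y$, so assume $f(x)\le f(y)$. Under $p_x$ we have $\mathbb E\,\beta\|z-x\|^2\le r^2$. Hence the set
$$
Z_0=\{z:\nabla f(x)^\top(z-x)\le0,\ \ \beta\|z-x\|^2\le2\}
$$
has $p_x$-probability at least $0.49$.

On $Z_0\cap Z_x\cap Z_y$ we have $f(z)\le f(x)+1\le f(y)+1$, so both chains accept $z$ with probability at least $1/(2e)$. The integral of $\min\{p_x,p_y\}$ over this set is at least $0.49-3(0.01)=0.46$. The two kernels therefore share mass at least $0.46/(2e)>0.08$. ∎

## References

- [ALPW24] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.*, 2024.
- [BK26] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- [BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
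- [BMP63] R. Barlow, A. Marshall, F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 1963.
- [CK26] Y. Chen, Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.
- [EL24] A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
- [FG04] M. Fradelizi, O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, 2004.
- [Fra97] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.
- [GLL+23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. *COLT*, 2023.
- [GST26] A. Gu, B. Shi, K. Tian. Functional stochastic localization. 2026.
- [GSTY26] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
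- [JC25] M. Jiang, Y. Chen. Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. *COLT*, 2025. Numbering follows the arXiv version of December 2024.
- [Kla09] B. Klartag. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields*, 2009.
- [Kla13] B. Klartag. Poincaré inequalities and moment maps. arXiv:1104.2791.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938.
- [KM16] A. Kolesnikov, E. Milman. Riemannian metrics on convex sets with applications to Poincaré and log-Sobolev inequalities. arXiv:1510.02971.
- [Koo26] Y. Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.
- [Lov99] L. Lovász. Hit-and-run mixes fast. *Math. Program.*, 1999.
- [LS93] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.
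- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- [MV23] O. Mangoubi, N. Vishnoi. Sampling from structured log-concave distributions via a soft-threshold Dikin walk. *NeurIPS*, 2023.
- [ST94] G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
- [SV16] S. Sachdeva, N. Vishnoi. The mixing time of the Dikin walk in a polytope: a simple proof. *Oper. Res. Lett.*, 2016.
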